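# THE EXACT THRESHOLD OF CONSTANT INERTIA FOR BOUNDED PERTURBATION RESILIENCE OF A SPLIT FORWARD-BACKWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial viscosity algorithm of Zheng and Guo for the split monotone variational inclusion problem, with constant step sizes and constant inertia $\theta\in(0,1)$, and determine an explicit threshold $\theta^*$. If $\theta\le\theta^*$ and the deviations of the scaling operators from the identity are summable in norm, the algorithm converges strongly under all summable perturbations. For every $\theta>\theta^*$ we construct a strongly monotone planar problem and a viscosity contraction for which the unscaled algorithm converges linearly from every starting pair but is not bounded perturbation resilient. On this problem, superiorization with a prescribed kernel always converges. With restarts of sufficiently long period it diverges geometrically from most distant starting pairs, although every perturbation points straight at the solution.

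**Keywords.** Split monotone variational inclusion; Inertia; Bounded perturbation resilience; Superiorization; Counterexample.

## 1. Introduction

For $i=1,2$, let $H_i$ be a real Hilbert space carrying a maximal monotone operator $B_i$ and a $\nu_i$-inverse strongly monotone operator $C_i$. Given a bounded linear $A:H_1\to H_2$, the split monotone variational inclusion problem asks for a point of

$$\Omega=\{x\in H_1:\ 0\in(B_1+C_1)x,\quad 0\in(B_2+C_2)Ax\}.\tag{1.1}$$

It contains the split feasibility problem of Censor and Elfving [1].

In 2011, Moudafi [2] solved (1.1) by iterating

$$T=J_\lambda^{B_1}(I-\lambda C_1)V,\qquad V=I+\gamma A^*\big(J_\varsigma^{B_2}(I-\varsigma C_2)-I\big)A,\tag{1.2}$$

where $J_\lambda^B=(I+\lambda B)^{-1}$. Yao et al. [3] added the inertial step of Alvarez and Attouch [4].

Superiorization [5] modifies an algorithm in another way. It inserts summable perturbations that lower a target function, and it relies on the algorithm being resilient to them. The perturbations usually have lengths $ac^l$, with a kernel $c\in(0,1)$. Aragón-Artacho et al. [6] slowed their decay by restarting the exponent $l$.

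Zheng and Guo [7] combined these devices with a $\mu$-contraction $f$ and with scaling operators of the kind used in [8]. With constant inertia and step sizes, their perturbed algorithm is

$$\begin{cases}
w_n=x_n+e_n,\qquad y_n=w_n+\theta(w_n-w_{n-1}),\\
z_n=y_n+\gamma A^*\big(J_\varsigma^{B_2}(Ay_n-\varsigma D_{2,n}C_2Ay_n)-Ay_n\big),\\
x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)J_\lambda^{B_1}(z_n-\lambda D_{1,n}C_1z_n),\quad n\ge1.
\end{cases}\tag{1.3}$$

Here $w_0=x_0$, and the bounded linear operators $D_{i,n}$ may depend on the iterates. Their convergence theorem assumes that

$$\sum_n\theta\|x_n-x_{n-1}\|<\infty,\qquad \sum_n\big(\|(D_{1,n}-I)C_1z_n\|+\|(D_{2,n}-I)C_2Ay_n\|\big)<\infty.\tag{1.4}$$

Theorem 3.6 of [7] concludes that the unperturbed algorithm is bounded perturbation resilient. Its proof uses (1.4) along the *perturbed* sequence. Is it enough to know (1.4) for all unperturbed sequences? There is reason to hope so: if all orbits of a nonexpansive map converge, then so do all orbits with summable errors [9], and $T$ is nonexpansive.

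We show that the answer is no, and find exactly where resilience ends. Throughout, we assume that

$$\pi_1=\frac{\lambda}{2\nu_1},\qquad \pi_2=\frac{\varsigma}{2\nu_2},\qquad \pi_3=\gamma\|A\|^2$$

lie in $(0,1)$, and we put

$$K=\frac1{1-\pi_1}+\frac{\pi_3}{2-\pi_2-\pi_3},\qquad \theta^*=\frac{2}{K+2+\sqrt{K^2+8K}}.\tag{1.5}$$

For $\theta\in(0,1)$, the inequality $\theta\le\theta^*$ means $K\theta(1+\theta)\le(1-\theta)^2$. In that range, with summable $\|D_{i,n}-I\|$, no hypothesis on the trajectory is needed (Theorem 3.2). For each larger $\theta$, resilience can fail even though every unperturbed sequence converges linearly and satisfies (1.4) (Theorem 3.3). Restarting alone can cause the failure (Corollary 3.6).

The strict inequality $\theta<\theta^*$ is the known condition for weak convergence of inertial averaged iterations [4, 10, 11], also under perturbations [12]. Theorem 3.2 adapts the energy of [4] to the viscosity term and includes the endpoint. The main contribution is the counterexample. Its closest predecessors are in control theory, where globally stable differential equations can be destabilized by integrable [13] or exponentially decaying [14] inputs. We borrow the idea that a small input can hold a trajectory in a region of growth. Here this must happen inside (1.3), with $T$ a strict contraction and with the perturbations prescribed by superiorization.

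Section 2 collects facts on averaged operators. Section 3 proves the two theorems and treats the superiorized algorithms. Section 4 gives two further examples, one with viscosity parameters from the experiments of [7] and one concerning the scaling.

## 2. Preliminaries

We write $\operatorname{Lip}$ for the Lipschitz constant and regard $\mathbb C^d$ as the real Hilbert space $\mathbb R^{2d}$. An operator $C$ is $\nu$-inverse strongly monotone ($\nu$-ism) if $\langle Cx-Cy,x-y\rangle\ge\nu\|Cx-Cy\|^2$ for all $x,y$.

**Definition 2.1.** ([5, 7]) Suppose that all unperturbed sequences of (1.3) converge to solutions. The algorithm is *bounded perturbation resilient* if the same holds whenever $\sum\|e_n\|<\infty$.

**Definition 2.2.** For $k>0$, let $\mathcal A(k)$ be the class of $k/(1+k)$-averaged maps, that is, the maps $F$ with

$$\|Fx-Fy\|^2+k^{-1}\|(I-F)x-(I-F)y\|^2\le\|x-y\|^2\quad\text{for all }x,y.$$

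**Lemma 2.3.** ([15])

(i) *$F\in\mathcal A(k)$ if and only if $I-F$ is $\frac12(1+1/k)$-ism.*

(ii) *$\mathcal A(1)$ is the class of resolvents of maximal monotone operators.*

(iii) *If $F_i\in\mathcal A(k_i)$, then $F_1F_2\in\mathcal A(k_1+k_2)$. Its fixed point set is $\operatorname{Fix}F_1\cap\operatorname{Fix}F_2$ whenever this intersection is nonempty.*

(iv) *If $F$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Fx_n\to0$, then $Fx=x$.*

Write $K=K_0+K_1+K_2$, where $K_0=1$, $K_1=\pi_1/(1-\pi_1)$ and $K_2=\pi_3/(2-\pi_2-\pi_3)$.

**Lemma 2.4.** *If $\Omega\neq\emptyset$, then $T\in\mathcal A(K)$ and $\operatorname{Fix}T=\Omega$.*

*Proof.* By Lemma 2.3, $I-\lambda C_1\in\mathcal A(K_1)$ and $T_2:=J_\varsigma^{B_2}(I-\varsigma C_2)\in\mathcal A(1/(1-\pi_2))$. Thus $I-V=\gamma A^*(I-T_2)A$ is $(2-\pi_2)/(2\pi_3)$-ism, so $V\in\mathcal A(K_2)$. If $Vx=x$ and $p\in\Omega$, then
$$0=\langle(I-T_2)Ax,Ax-Ap\rangle\ge\tfrac12\|(I-T_2)Ax\|^2.$$
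Hence $\operatorname{Fix}V=A^{-1}(\operatorname{Fix}T_2)$. Now apply Lemma 2.3 (iii). □

## 3. The Algorithm and Its Resilience Analysis

### 3.1. Resilience up to the threshold

**Assumption 3.1.**

(i) $\Omega\ne\emptyset$, and $f$ is a $\mu$-contraction with $\mu\in[0,1)$.

(ii) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(iii) $\sum\big(\|e_n\|+\|D_{1,n}-I\|+\|D_{2,n}-I\|\big)<\infty$.

**Theorem 3.2.** *If $0<\theta\le\theta^*$ and Assumption 3.1 holds, every sequence generated by (1.3) converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* Translate so that $x^*=0$. Then $T0=0$ and $\langle f(0),p\rangle\le0$ for all $p\in\Omega$. Below, $M$ denotes constants independent of $n$.

Since resolvents are nonexpansive and $C_1,C_2$ are Lipschitz, there is a summable sequence $\varrho_n\ge0$ such that

$$w_{n+1}=Ty_n+h_n,\qquad \|h_n-\alpha_n(f(y_n)-Ty_n)\|\le\varrho_n(1+\|y_n\|).$$

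Put $u_n=w_n-w_{n-1}$, $r_n=y_n-Ty_n$, and

$$\begin{aligned}E_n&=\|w_n\|^2-\theta\|w_{n-1}\|^2+\tfrac{1-\theta}{K}\|u_n\|^2\\
&=(1-\theta)\big\|w_n+\tfrac{\theta}{1-\theta}u_n\big\|^2+\big(\tfrac{1-\theta}K-\tfrac\theta{1-\theta}\big)\|u_n\|^2.\end{aligned}$$

The last coefficient is at least $\theta^2/(1-\theta)$. Hence $E_n$ is comparable to $\|w_n\|^2+\|u_n\|^2$ and to $\|y_n\|^2+\|u_n\|^2$. Let $R_n=\sqrt{1+E_n}$.

The quadratic $Q_n(x)=\|x\|^2+K^{-1}\|x-y_n\|^2-\|y_n\|^2$ satisfies $Q_n(Ty_n)\le0$ by Lemma 2.4. Expanding the squares gives

$$Q_n(w_{n+1})=E_{n+1}-E_n+\Big(\tfrac{(1-\theta)^2}K-\theta(1+\theta)\Big)\|u_n\|^2+\tfrac\theta K\|u_{n+1}-u_n\|^2.$$

On the other hand,

$$Q_n(w_{n+1})=Q_n(Ty_n)+2\langle y_n-(1+K^{-1})r_n,h_n\rangle+(1+K^{-1})\|h_n\|^2.$$

Therefore

$$\begin{aligned}R_{n+1}^2-R_n^2+\tfrac\theta K\|u_{n+1}-u_n\|^2\le{}&2\alpha_n\big(\langle f(0),y_n\rangle-(1-\mu)\|y_n\|^2\big)\\&+M\alpha_n\|r_n\|R_n+M(\alpha_n^2+\varrho_n)R_n^2.\end{aligned}\tag{3.1}$$

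The right side is $o(R_n^2)$, so $R_{n+1}\le(1+o(1))R_n$.

Fix $\delta>0$, and consider a large $n$ with $E_n\ge\delta$. We distinguish two cases, using a small $\eta>0$ that is chosen in the first.

*Case 1: $\|u_n\|+\|u_{n+1}\|\le\eta R_n$.* Since $r_n=\theta u_n-u_{n+1}+h_n$, we have $\|r_n\|\le2\eta R_n$. Also $E_n\ge\frac{\delta}{1+\delta}R_n^2$, so for small $\eta$ we have $\|y_n\|\ge c_1R_n$, with $c_1>0$ independent of $\eta$.

If $\eta$ is small enough, it follows that $\langle f(0),y_n\rangle\le\frac{1-\mu}2\|y_n\|^2$. Otherwise, letting $\eta\to0$, we would find points $y^{(j)}$ with

$$\|y^{(j)}\|\le\frac{2\|f(0)\|}{1-\mu},\qquad y^{(j)}-Ty^{(j)}\to0,\qquad\langle f(0),y^{(j)}\rangle\ge\frac{1-\mu}2c_1^2.$$

A weak cluster point would lie in $\Omega$ and have positive inner product with $f(0)$, which is impossible. After decreasing $\eta$ once more, (3.1) gives

$$R_{n+1}^2\le(1-c_2\alpha_n+M\varrho_n)R_n^2\quad\text{with }c_2>0.$$

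*Case 2: $\|u_n\|+\|u_{n+1}\|>\eta R_n$.* For fixed $L$ and large $n$, we have $R_k\le2R_n$ for $n\le k\le n+L$. Let $m=\max_{n\le k<n+L}\|u_{k+1}-u_k\|$. The average $(w_{n+L}-w_n)/L$ of $u_{n+1},\dots,u_{n+L}$ lies within $Lm$ of both $u_n$ and $u_{n+1}$. Its norm is at most $MR_n/L$, with $M$ independent of $L$. Fixing $L\ge4M/\eta$, we get $m\ge\eta R_n/(4L)$. Summing (3.1) over $L$ steps yields

$$R_{n+L}^2\le(1-c_3)R_n^2\quad\text{with }c_3>0.$$

Now start from a large index $n_1$. Put $n_{j+1}=n_j+L$ if $E_{n_j}\ge\delta$ and Case 2 occurs, and $n_{j+1}=n_j+1$ otherwise. Since $\alpha_n\to0$, both cases give

$$\log R_{n_{j+1}}^2-\log R_{n_j}^2\le\sum_{n_j\le k<n_{j+1}}(M\varrho_k-c_2\alpha_k)\quad\text{whenever }E_{n_j}\ge\delta.$$

As $\sum\alpha_k=\infty$ and $R_n\ge1$, we have $E_{n_i}<\delta$ for infinitely many $i$. Going back from $j$ to the last such $i$, we obtain $\log R_{n_j}^2\le\log(1+\delta)+o(1)$. The gaps $n_{j+1}-n_j$ are bounded, so $\limsup E_n\le\delta$. Since $\delta$ was arbitrary, $w_n\to0$ and hence $x_n\to0$. □

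### 3.2. A counterexample above the threshold

**Theorem 3.3.** *Fix $\lambda,\varsigma,\gamma,\nu_1,\nu_2$ and the value of $\|A\|$. Let $\theta\in(\theta^*,1)$, $c_0\in(\theta,1)$ and $\delta\in(0,\frac14)$. There exist*

- *a problem (1.1) with these constants in $H_1=H_2=\mathbb R^2$, with $\Omega=\{0\}$ and with $B_1,B_2$ Lipschitz and strongly monotone,*
- *a contraction $f$ and numbers $\rho\in(c_0,1)$, $c_1>0$,*
- *a subset $\Gamma$ of the unit sphere of $\mathbb R^2\times\mathbb R^2$, of normalized measure greater than $1-4\delta$,*

*such that (1.3), with $D_{i,n}=I$ and any $\{\alpha_n\}\subset[0,1]$, has the following properties.*

(i) *If $\|e_n\|=O(c_0^n)$, then $\|x_n\|=O(\rho^n)$ for every starting pair. The implied constant may depend on the sequence.*

(ii) *Let $b_n\ge0$ be bounded, and suppose that for some integer $W\ge1$,*
$$\inf_n\rho^{-n}(b_{n+1}+\dots+b_{n+W})>0.\tag{3.2}$$
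*For all sufficiently large $R$ and all $(x_0,x_1)\in R\Gamma$, the perturbations $e_n=-b_nx_n/\|x_n\|$ give*
$$\|x_n\|\ge c_1R\rho^{-n}\qquad(n\ge1).$$

By (i), every unperturbed sequence satisfies (1.4). By (ii) with $b_n=a\rho^n$, perturbations of arbitrarily small total length destroy convergence.

We need two lemmas. For an integer $q\ge3$, put

$$\phi=\frac{2\pi}q,\qquad\omega=e^{-i\phi},\qquad\tau=\frac{\omega}{(1+\theta)\omega-\theta},\qquad t=\tau\omega.$$

Then $|t|=|\tau|<1$, yet the recursion $x_{n+1}=t(x_n+\theta(x_n-x_{n-1}))$ has the undamped solution $\omega^n$. The first lemma says that, above the threshold, all maps near $tI$ that fix the origin are available.

**Lemma 3.4.** *Let $\theta\in(\theta^*,1)$. For every sufficiently large $q$ there is $\varepsilon_0>0$ with the following property. Each $T:\mathbb C^d\to\mathbb C^d$ with $T0=0$ and $\operatorname{Lip}(T-tI)<\varepsilon_0$ is the operator (1.2) of a problem with the prescribed constants, with $\Omega=\{0\}$ and with $B_1,B_2$ Lipschitz and strongly monotone.*

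*Proof.* For $|s|<1$ let $\psi(s)=|1-s|^2/(1-|s|^2)$. Multiplication by $s$ belongs to $\mathcal A(k)$ exactly when $\psi(s)\le k$. For fixed $p>0$ and principal powers,

$$1+\frac1{\psi(s)}=2\operatorname{Re}\frac1{1-s},\qquad\frac{\psi(s^p)}{\psi(s)}\to p\quad(s\to1).\tag{3.3}$$

We have $1-1/t=(1-\bar\omega)(1-\theta\bar\omega)$ and $|t|^{-2}-1=\theta(1+\theta)|1-\omega|^2$. Thus, as $q\to\infty$, $t\to1$ and

$$\psi(t)=\frac{|1-\theta\omega|^2}{\theta(1+\theta)}\to\frac{(1-\theta)^2}{\theta(1+\theta)}<K.$$

The numbers $t_j=t^{K_j/K}$ therefore satisfy $t_0t_1t_2=t$ and $\lim\psi(t_j)<K_j$.

Put $s=1-(1-t_2)/\pi_3$. Then $s\to1$, and $2\operatorname{Re}\frac1{1-s}$ has a limit greater than $\pi_3(1+1/K_2)=2-\pi_2$. Hence $|s|<1$ for large $q$, and $\lim\psi(s)<1/(1-\pi_2)$. Define the multiplication operators

$$A=\sqrt{\pi_3/\gamma},\qquad C_1=\frac{1-t_1}\lambda,\qquad C_2=\frac{1-s^{\pi_2}}\varsigma,\qquad B_2=\frac{s^{\pi_2-1}-1}\varsigma.$$

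For large $q$, (3.3) and Lemma 2.3 show that $C_i$ is $\nu_i$-ism. Moreover $\psi(s^{1-\pi_2})<1$, so $B_2$ is strongly monotone. With these choices $V=1+\pi_3(s-1)=t_2$.

Finally, let $Jx=T(x/(t_1t_2))$. The inequality $\psi(t_0)<1$ means $|2t_0-1|<1$, so $\ell:=\operatorname{Lip}(2J-I)<1$ for small $\varepsilon_0$. Thus $J$ is bijective and is the resolvent of $B_1=(J^{-1}-I)/\lambda$. The differences $u=x-y$ and $v=\lambda(B_1x-B_1y)$ satisfy $\|u-v\|\le\ell\|u+v\|$, so $B_1$ is Lipschitz and strongly monotone. All the operators vanish at $0$, whence $\Omega=\{0\}$. □

Next we design the dynamics. For $\zeta\ne0$, let $\sigma(\zeta)\in[0,1)$ be the fractional part of $\arg\zeta/\phi$. Define

$$h(\sigma)=\tfrac14\min\Big\{1,\ \tfrac2\delta\min(\sigma,1-\sigma)-1\Big\},\qquad g(\sigma,r)=\min\big\{\sigma,\ 1-\sigma,\ |1-\delta-\sigma|+r^{-2}\big\},$$

and, for $\varepsilon\in(0,\frac14]$,

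$$G\zeta=\omega\zeta\exp\Big(\varepsilon h(\sigma(\zeta))+i\varepsilon\phi\,g(\sigma(\zeta),|\zeta|)\Big),\qquad G0=0.$$

Then $\sigma(G\zeta)=\sigma(\zeta)+\varepsilon g$ and $|G\zeta|=e^{\varepsilon h}|\zeta|$. Orbits grow while $\sigma\in[\delta,1-\delta]$, where $h=\frac14$, and shrink when $\sigma$ is near $0$ or $1$. Only the small term $r^{-2}$ carries a distant orbit across $\sigma=1-\delta$.

**Lemma 3.5.** *We have $\operatorname{Lip}(G-\omega I)\le M\varepsilon$, with $M$ depending only on $q$ and $\delta$. If $\zeta_{n+1}=a_nG\zeta_n$ with $0<a_n\le1$, then $\limsup|\zeta_n|^{1/n}\le e^{-\varepsilon/4}$.*

*Proof.* The values of $h$ and $g$ agree at $\sigma=0$ and $\sigma=1$. Where the third entry defines $g$, we have $r^{-2}\le\frac12$. Hence $h+i\phi g$ is a bounded, locally Lipschitz function of $\zeta\neq0$ whose gradient is $O(1/|\zeta|)$ almost everywhere. This proves the first claim.

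For a nonzero orbit, $\sigma_n=\sigma(\zeta_n)$ is nondecreasing. So $g(\sigma_n,|\zeta_n|)\to0$, and the limit of $\sigma_n$ is $0$, $1-\delta$ or $1$. Suppose it is $1-\delta$. Then $s_n=1-\delta-\sigma_n\ge0$ eventually satisfies

$$s_{n+1}=(1-\varepsilon)s_n-\varepsilon|\zeta_n|^{-2}.$$

Thus $\varepsilon|\zeta_n|^{-2}\le s_n=O(e^{-\varepsilon n})$. This contradicts $|\zeta_n|=O(e^{\varepsilon n/4})$. The limit is therefore $0$ or $1$, and $h(\sigma_n)\to-\frac14$. □

*Proof of Theorem 3.3.* Fix $q$ as in Lemma 3.4. We shall choose a number $\eta$, then $\Gamma$ and an index $n_0$, and finally $\varepsilon$. Put $\rho=e^{-\varepsilon/8}$. The constant $M$ and the constants implied in Steps 1 and 3 are independent of $\varepsilon$, $\eta$ and the sequence.

*Step 1. Embedding $G$ in the algorithm.* For small $\varepsilon$, $G$ is invertible and $\operatorname{Lip}(G^{-k}-\omega^{-k}I)\le(1+M\varepsilon)^k-1$. Define

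$$S=\frac1{1+\theta}\sum_{k=0}^\infty\Big(\frac\theta{1+\theta}\Big)^kG^{-k},\qquad T=S\circ G.$$

Then $\operatorname{Lip}(S-\tau I)$ and $\operatorname{Lip}(T-tI)$ are $O(\varepsilon)$, and

$$(1+\theta)T-\theta S=G.\tag{3.4}$$

For small $\varepsilon$, both $S$ and $T$ are contractions, and Lemma 3.4 supplies the problem. Take $f=T$. Then (1.3) becomes $x_{n+1}=Ty_n$, whatever $\alpha_n$ is.

Put $d_n=w_n-Sy_n$ and $p_n=(1+\theta)e_{n+1}-\theta d_n$. By (3.4),

$$y_{n+1}=Gy_n+p_n,\qquad d_{n+1}=e_{n+1}+S(Gy_n)-S(Gy_n+p_n).$$

Consequently

$$|d_{n+1}|\le\theta|d_n|+3|e_{n+1}|,\qquad d_{n+1}=e_{n+1}-\tau p_n+O(\varepsilon|p_n|).\tag{3.5}$$

Let $\zeta_n=y_n-md_n$, where $m=\theta/(\omega-\theta\tau)$. We have $Gy_n=G\zeta_n+\omega md_n+O(\varepsilon|d_n|)$. The choice of $m$ cancels the terms linear in $d_n$ and leaves

$$\zeta_{n+1}=G\zeta_n+\chi e_{n+1}+O\big(\varepsilon(|d_n|+|e_{n+1}|)\big),\qquad\chi=\frac{(1+\theta)\omega-\theta}{\omega-\theta\tau}.\tag{3.6}$$

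*Step 2. Proof of (i).* We use the standard asymptotic phase argument. Take $\varepsilon$ so small that $\rho>c_0$ and $\Lambda:=\operatorname{Lip}G^{-1}<1/c_0$. By (3.5), $d_n$ and $p_n$ are $O(c_0^n)$. Since

$$|G^{-k-1}y_{n+k+1}-G^{-k}y_{n+k}|\le\Lambda^{k+1}|p_{n+k}|,$$

the limit $\tilde y_n=\lim_kG^{-k}y_{n+k}$ exists. It satisfies $\tilde y_{n+1}=G\tilde y_n$ and $y_n-\tilde y_n=O(c_0^n)$. Lemma 3.5 gives $\tilde y_n=O(\rho^n)$. Hence $x_{n+1}=Ty_n=O(\rho^n)$.

*Step 3. An inward perturbation changes the angle.* Now let $e_n=-b_nx_n/|x_n|$. Since $\operatorname{Im}\omega<0$, the number $\tau/\omega=((1+\theta)\omega-\theta)^{-1}$ has positive imaginary part. So does $\chi\tau=(1-\theta\tau/\omega)^{-1}$. Put

$$\kappa=\frac{\operatorname{Im}(\chi\tau)}{5\phi|\tau|}>0,\qquad\Delta_n=\frac{|d_n|}{|\zeta_n|},\qquad P_n=\frac{b_{n+1}}{|\zeta_n|}.$$

Suppose that $\varepsilon\le\eta$, $\Delta_n\le\eta$ and $P_n\le\varepsilon\eta$, with $\eta$ small. Then $x_{n+1}=t\zeta_n(1+O(\eta))$. By (3.6),

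$$\zeta_{n+1}=e^{\xi_n}G\zeta_n,\qquad\xi_n=-\frac{\chi\tau}{|\tau|}P_n+O(\eta P_n+\varepsilon\Delta_n).$$

Fix $\eta$ so small that $\kappa\eta\le\delta/2$ and that these assumptions imply

$$|x_{n+1}|\ge\tfrac12|t||\zeta_n|,\qquad|\xi_n|\le\varepsilon\min\{\tfrac18,\phi\delta\},\qquad\frac{\operatorname{Im}\xi_n}\phi\le-4\kappa P_n+M\varepsilon\Delta_n.\tag{3.7}$$

*Step 4. The starting pairs.* Use the superscript $0$ for the linear unperturbed iteration, in which $G,S,T$ are replaced by $\omega,\tau,t$. Then $\zeta_n^0=\omega^{n-1}\zeta_1^0$ and $d_n^0=(\theta\tau)^{n-1}d_1^0$. Each of $\zeta_1^0,x_1^0,x_2^0,\dots$ is a nonzero complex linear function of $(x_0,x_1)$.

By rotation invariance, the unit pairs for which none of these functions vanishes and $\sigma(\zeta_1^0)\in(\delta,1-2\delta)$ have measure $1-3\delta$. Let $\Gamma$ be a compact set of such pairs with measure greater than $1-4\delta$. Choose $n_0$ with $|d_{n_0}^0|\le\frac\eta2|\zeta_{n_0}^0|$ on $\Gamma$.

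For a starting pair in $R\Gamma$, the true and linear quantities differ up to time $n_0$ by at most $M_0(\varepsilon R+\sup b_n)$, with $M_0$ independent of $\varepsilon$ and $R$. By compactness we can take $\varepsilon$ small enough that, for some $c_2>0$ and all large $R$,

$$\sigma(\zeta_{n_0})\in[\delta,1-2\delta],\qquad\Delta_{n_0}\le\eta,\qquad\min\{|\zeta_{n_0}|,|x_1|,\dots,|x_{n_0}|\}\ge c_2R.\tag{3.8}$$

We also require $\theta+3\varepsilon\le1$ and $\kappa(1-\theta-\varepsilon)\ge M\varepsilon$, with $M$ from (3.7). This fixes $\varepsilon$ independently of $\{b_n\}$.

*Step 5. The sequence stays in the region of growth.* Define $\Sigma_{n_0}=1$ and $\Sigma_{n+1}=\frac12\Sigma_n+\kappa b_{n+1}$. By (3.2), $\inf_n\rho^{-n}\Sigma_n>0$. Put $\sigma_n=\sigma(\zeta_n)$ and $s_n=1-\delta-\sigma_n-\kappa\Delta_n$. We claim that, for large $R$ and all $n\ge n_0$,

$$|\zeta_n|\ge c_2R\rho^{n_0-n},\qquad\Delta_n\le\eta,\qquad\sigma_n\ge\delta,\qquad s_n|\zeta_n|\ge\Sigma_n.\tag{3.9}$$

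For $n=n_0$ this follows from (3.8), because $s_{n_0}\ge\delta/2$. Take $R$ so large that, for every $n$, the first inequality in (3.9) implies $P_n\le\varepsilon\eta$ and $|\zeta_n|^{-1}\le\Sigma_n$.

Assume (3.9) for $n$. Then (3.7) applies and $h(\sigma_n)=\frac14$, so $|\zeta_{n+1}|\ge e^{\varepsilon/8}|\zeta_n|$. By (3.5),

$$\Delta_{n+1}\le\theta\Delta_n+3P_n\le\eta.$$

Write $g_n=g(\sigma_n,|\zeta_n|)$. Modulo $1$, $\sigma_{n+1}$ equals $\sigma'=\sigma_n+\varepsilon g_n+\operatorname{Im}\xi_n/\phi$. If $\sigma_n\le\frac12$, then $g_n\ge\delta$ and $\sigma'\ge\sigma_n$. Otherwise $\sigma'\ge\frac12-\varepsilon\delta$. In both cases $\sigma'\ge\delta$.

Let $s'=1-\delta-\sigma'-\kappa\Delta_{n+1}$. From $g_n\le s_n+\kappa\Delta_n+|\zeta_n|^{-2}$ and (3.7) we get

$$s'\ge(1-\varepsilon)s_n+\kappa P_n-\varepsilon|\zeta_n|^{-2}+\big(\kappa(1-\theta-\varepsilon)-M\varepsilon\big)\Delta_n.$$

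The last term is nonnegative. Therefore

$$s'|\zeta_n|\ge(1-2\varepsilon)\Sigma_n+\kappa b_{n+1}\ge\Sigma_{n+1}>0.$$

In particular $\sigma'<1$, so $\sigma_{n+1}=\sigma'$ and $s_{n+1}=s'$. Since $|\zeta_{n+1}|\ge|\zeta_n|$, this proves (3.9) for $n+1$. Assertion (ii) follows from (3.8), (3.9) and the first inequality in (3.7). □

### 3.3. Superiorization with and without restarted perturbations

We take the target function of the experiments in [7], $\Phi(x)=\frac12\|x\|^2$, with direction $v=-x/\|x\|$. In Theorem 3.3 its minimizer is the solution.

The superiorized algorithm AlgS of [7] has parameters $a>0$, $c\in(0,1)$ and $N\ge1$, and a counter $l$ that starts at $-1$. It obtains $w_n$ from $x_n$ by $N$ inner steps. Each inner step raises $l$ by one, raises it further until $\Phi(x+ac^lv)<\Phi(x)$, and then moves $x$ to $x+ac^lv$. At $x=0$ we raise $l$ by one and make no move.

The restarted algorithm AlgSR with period $W$ additionally resets $l$ to $r$ after the inner steps of iteration $rW$, for $r=1,2,\dots$. Its perturbations are still summable.

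**Corollary 3.6.** *Let $\theta\in(\theta^*,1)$ and $c\in(0,1)$. Take the problem and the contraction of Theorem 3.3 with $c_0\ge c$, and let $D_{i,n}=I$. For all $a>0$ and $N\ge1$:*

(i) *The unperturbed algorithm and AlgS with kernel $c$ converge linearly from every starting pair.*

(ii) *For each period $W\ge\log c/\log\rho$, AlgSR with kernel $c$ diverges geometrically from every pair in $R\Gamma$, for all sufficiently large $R$.*

(iii) *The same divergence occurs for AlgS with any kernel in $[\rho^{1/N},1)$.*

*Proof.* In AlgS we have $\|e_n\|\le Nac^{N(n-1)}$, so (i) follows from Theorem 3.3 (i).

As long as $\|x_1\|,\dots,\|x_n\|>Na$, every inner step is accepted at once and points along $-x_n$. Thus $e_n=-b_nx_n/\|x_n\|$, where $b_n\le Na$ does not depend on the starting pair. In case (ii),
$$b_{rW+1}\ge ac^{r+1}\ge a\rho^{(r+1)W}.$$
In case (iii), $b_n\ge a\rho^{n-1}$. Both sequences satisfy (3.2). If $R$ is large and $c_1R>Na$, induction shows that the superiorized sequence is the one in Theorem 3.3 (ii). □

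## 4. Further Examples

Theorem 3.3 uses a specially chosen contraction. Resilience also fails for the choice $f=0.3I$, $\alpha_n=1/\sqrt{n+1}$ in Example 4.1 of [7].

**Example 4.1.** *Let $\theta\in(\theta^*,1)$, $f=\mu I$ with $\mu\in[0,1)$, $\alpha_n=1/\sqrt{n+1}$ and $D_{i,n}=I$. There is a linear problem in $\mathbb R^4$ on which every unperturbed sequence converges and satisfies (1.4). For a residual set of perturbations $\{e_n\}\in\ell^1$, however, the sequence is unbounded from every starting pair.*

*Proof.* Apply Lemma 3.4 to $T(x',x'')=(tx'+\varepsilon x'',tx'')$ on $\mathbb C^2$, with $\varepsilon>0$ small. For $s$ near $1$, the matrix

$$\mathsf M(s)=\begin{pmatrix}(1+\theta)s&-\theta s\\1&0\end{pmatrix}$$

has analytic eigenvalues $\Lambda_1,\Lambda_2$ with $\Lambda_1(1)=1$, $\Lambda_2(1)=\theta$ and $\Lambda_1'(1)=1/(1-\theta)$. For large $q$ we therefore have $\Lambda_1(t)=\omega$, $|\Lambda_2(t)|<1$ and

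$$\operatorname{Re}\big((\mu-t)\Lambda_1'(t)/\omega\big)<0.$$

Put $s_n=t+\alpha_n(\mu-t)$. For some $c_1>0$ and all large $n$, the spectral radius of $\mathsf M(s_n)$ is at most $e^{-c_1\alpha_n}$. The eigenvector matrices $Z_n$ depend analytically on $s_n$, so $\|Z_{n+1}^{-1}Z_n\|\le1+M|\alpha_{n+1}-\alpha_n|$. Hence

$$\|\mathsf M(s_{n-1})\cdots\mathsf M(s_k)\|\le M\exp\Big(-c_1\sum_{j=k}^{n-1}\alpha_j\Big).$$

By variation of constants, every unperturbed sequence is $O(ne^{-c_1\sqrt n})$. It thus tends to $0$ and satisfies (1.4).

For $x_0=x_1=0$, let $L_n:\ell^1\to\mathbb C^2$ be the bounded linear map $\{e_j\}\mapsto x_n$. Apply the single perturbation $e_k=(0,1)$. For fixed $m\ge1$, as $k\to\infty$,

$$x_{k+m}\to F_m(T)(0,1)=\big(\varepsilon F_m'(t),F_m(t)\big),$$

where $F_m$ is the polynomial $(\Lambda_1^{m+1}-\Lambda_2^{m+1})/(\Lambda_1-\Lambda_2)$ in $s$. Since $|\Lambda_1(t)|=1$ and $\Lambda_1'(t)\ne0$, we have $|F_m'(t)|\to\infty$. Thus $\sup_n\|L_n\|=\infty$. By the Banach–Steinhaus theorem, $\{L_ne\}$ is unbounded for a residual set of $e\in\ell^1$. Changing the starting pair only adds a sequence tending to $0$. □

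The scaling hypothesis in (1.4) does not pass to perturbed sequences either, even without inertia.

**Example 4.2.** *Let $\theta=0$, $f=0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\eta>0$. There are a planar problem and symmetric scalings $D_{1,n}=D(z_n)$, with $\sup_y\|D(y)-I\|\le\eta$, for which every unperturbed sequence converges linearly and satisfies (1.4). From suitable starting points, perturbations of arbitrarily small total length make the sequence unbounded.*

*Proof.* Put $s=(1-\phi^2/K_1)\omega$. Take $B_1=B_2=C_2=0$ and $C_1=(1-s)/\lambda$. As $q\to\infty$ we have $\psi(s)\to K_1/2$, so $C_1$ is $\nu_1$-ism for large $q$. Define $D(0)=I$ and

$$D(y)u=u+\frac{sy-Gy}{\overline{(1-s)y}}\,\bar u\qquad(y\ne0).$$

This real linear operator is symmetric, and $\|D(y)-I\|\le(\phi^2/K_1+M\varepsilon)/|1-s|$. Since $|1-s|\sim\phi$, the bound is at most $\eta$ if we take $q$ large and then $\varepsilon$ small.

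The algorithm becomes $x_{n+1}=(1-\alpha_n)Gw_n$, so Lemma 3.5 proves the assertion on unperturbed sequences.

Now start with $w_1=x_1$ and $\sigma(x_1)=1-\delta$. Obtain $w_{n+1}$ by rotating $x_{n+1}$ clockwise through the angle $\varepsilon\phi\,g(1-\delta,|w_n|)$. Then $\sigma(w_n)=1-\delta$ for all $n$, and

$$|w_{n+1}|=(1-\alpha_n)e^{\varepsilon/4}|w_n|,\qquad|e_{n+1}|\le2\varepsilon\phi/|w_n|.$$

Thus $|x_n|=|w_n|$ eventually grows geometrically, and $\sum|e_n|\le M/|x_1|$. The last bound is as small as we wish when $|x_1|$ is large. □

## 5. Conclusion

For constant inertia and step sizes, $\theta^*$ is the exact limit up to which algorithm (1.3), unscaled or summably scaled, is bounded perturbation resilient on all solvable problems. Beyond it, even linear convergence from every starting pair does not justify superiorization, and convergence of the superiorized version does not justify restarts. In Theorem 3.6 of [7], the hypotheses (1.4) therefore cannot be moved from the perturbed sequence to the unperturbed ones. The inertial counterexamples use constant $\theta$. They do not apply to the summable inertial coefficients in the experiments of [7], or to rules that enforce the first condition of (1.4) during the run.
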